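# A Rate-Distortion Theory for Training on Repeated Facts: From Streaming Filters to Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Li showed that the optimal space of a membership tester, under any loss, is a relative entropy. Their tester receives its key set all at once. We study testers that, like language models, are trained in bounded memory on a stream in which facts repeat. For every loss, number of epochs and repetition profile, we determine the optimal space up to logarithmic factors. It can exceed relative entropy by a polynomial factor. On unrestricted streams, the space per key after $k$ epochs is $\mathrm{KL}+\mathrm{TV}/\sqrt k$, up to absolute constants.

A two-sided filter with advantage $\Delta$ needs $\Theta(\Delta^2)$ bits per key offline. In one pass it needs $\Theta(\Delta)$ bits, and $\tilde\Theta(\Delta^{4/3})$ bits if the stream has linear length. We also find the exact exponents for one pass over an i.i.d. Zipfian corpus, with a phase transition at Zipf exponent 2. The lower bounds rest on a correlation inequality for communication protocols with few outputs.

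## 1 Introduction

A Bloom filter [3] and a large language model (LLM) judging factual claims both try to recognize a sparse set of *keys* using little memory. Guo and Li [13] treat the two as one problem. They prove that producing scores with law $\mu_1$ on keys and $\mu_0$ on non-keys takes $\mathrm{KL}(\mu_1\|\mu_0)$ bits per key. Their explanation of hallucination concerns a model that sits on this frontier, and it leaves open whether training can get there.

**Training streams.** A learner never sees its set of facts. It reads a corpus, a few times at most, in which some facts occur once and others thousands of times. With much less than one bit per fact, it usually cannot tell whether the current fact is new. If it updates on every occurrence, frequent facts use up its capacity. If it does not, rare facts leave no trace. We therefore ask:

*What is the space–error frontier of a membership tester that must be trained, within its own memory, on data with repetitions?*

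### 1.1 Our contributions

We answer this question up to logarithmic factors, and up to constants for unrestricted streams. The lower bounds allow arbitrary update and query rules.

#### 1.1.1 A frontier for training streams

We describe repetition by a *profile* $v$: a $2^{-j}$ fraction of the stream contains at most $v_jn$ distinct keys.

**Theorem 1.1** (informal, see Theorem 3.1). *Let $z=d\mu_1/d\mu_0-1$. Up to logarithmic factors, the optimal space per key with $k$ passes is the infimum, over score laws meeting the error constraints, of*

$$\mathrm{KL}(\mu_1\|\mu_0)+\int |z|\,s(|z|)\,d\mu_0,$$

*where*

$$s(\theta)=k^{-1/2}\min\{2^{j/2}v_j:\ j=0\text{ or }8^jk\theta^2\le1\}.\tag{1}$$

*On unrestricted streams the answer is the infimum of $\mathrm{KL}+\mathrm{TV}/\sqrt k$, up to absolute constants.*

The new term matters when memory is scarce and $z$ is small. Relative entropy is then quadratic in $z$, while the new term behaves like a power between $1$ and $4/3$.

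#### 1.1.2 Memorization in LLMs under Zipf's law

The *advantage* of a tester is its acceptance probability on keys minus that on non-keys. A *monofact* [16] is a fact that occurs exactly once.

**Theorem 1.2** (informal, see Theorem 4.2). *Sample a corpus i.i.d. from a Zipf law of exponent $1/\beta>1$. For one-pass learners with $R\le1/2$ bits per fact, the optimal advantage is*

$$\tilde\Theta\big(R^{\min\{1,\;3/(2+2\beta)\}}\big)\ \text{ on monofacts},\qquad \tilde\Theta\big(R^{(1+2\beta)/(2+2\beta)}\big)\ \text{ averaged over all keys}.$$

**The static frontier is out of reach.** Offline, the optimal advantage is $\Theta(R^{1/2})$. Both exponents above are larger, although the corpus is perfectly shuffled.

**Repetition is the cause.** If no key repeats, signed counters [8] achieve advantage $\tilde\Omega(R^{1/2})$ in one pass. Deduplicating the corpus beforehand is thus worth a polynomial factor.

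**One-sided memory suits every loss.** Under log-loss, the optimum of [13] accepts every fact together with some non-facts. For one pass over unrestricted streams, memory of this Bloom-filter type is optimal up to a constant for *every* loss (Corollary 5.2).

#### 1.1.3 Two-sided filters

For false positive and false negative rates both equal to $(1-\Delta)/2$, we obtain the following.

| Input | Bits per key |
|---|---|
| Static set [13] | $\Theta(\Delta^2)$ |
| Stream of length $O(n)$, $k$ passes | $\tilde\Theta(\Delta^2+\Delta^{4/3}/k^{1/3})$ |
| Arbitrary stream, $k$ passes | $\Theta(\Delta^2+\Delta/\sqrt k)$ |
| Merges of overlapping sets | $\Theta(\Delta)$ |

Reaching the static bound within a constant factor takes $\tilde\Theta(1/\Delta^2)$ epochs.

### 1.2 Related works

**LLMs and hallucination.** Kalai and Vempala [16] relate hallucination to monofacts through calibration. Guo and Li [13], and later [22, 24], bound errors by the information held in the final model. Experiments show that repeated data consumes capacity [15], that deduplication helps [19], and that membership signals are weak after about one epoch [12].

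**Filters.** Lower bounds for incremental and dynamic filters [20, 18, 17, 9] assume no false negatives and exceed the static bound by at most a constant factor. Agarwala and Even [2] treat duplicate insertions when deletions are also allowed. We need no deletions.

**Streaming and communication.** The coin problem [5, 4] and second-moment estimation [6] exhibit logarithmic costs of streaming, proved by combining many time scales. Memory bounds for i.i.d. streams appear in [11, 25], and our Lemma 4.3 bounds posterior means by the memory size in the spirit of [11]. The closest relatives of Lemma 3.2 are the rectangle inequality of Chakrabarti and Regev [7] and the bound of Hadar, Liu, Polyanskiy and Shayevitz [14] on estimating correlations. They concern a fixed direction of correlation, whereas our protocols choose the direction. Our proof borrows sequential coupling from Marton [21] and tensorization of maximal correlation from Witsenhausen [23]. Our construction combines Bloom bits, signed counters [8] and the idea of capping frequencies [10].

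## 2 Preliminaries and Technical Overview

Information is measured in bits unless stated otherwise. The universe $U$ has size $u$. All limits take $n\to\infty$ and $u/n\to\infty$ with the other parameters fixed. Tildes hide powers of the logarithm of the inverse rate, and never hide a dependence on $n$.

### 2.1 Streaming membership testers

**Definition 2.1** (Error metrics). As in [13], $d^K,d^N:[0,1]\to[0,\infty]$ are lower semi-continuous, and both are finite at some score $x_0$. A pair of laws $(\mu_1,\mu_0)$ is **feasible** if $\int d^K d\mu_1\le\varepsilon_K$ and $\int d^Nd\mu_0\le\varepsilon_N$.

**Definition 2.2** (Streams). A **stream** is a finite sequence of pairs (time, element) with increasing times in $[0,1)$. Its **keys** are the elements that occur. A **window of level $j$** is an interval $[i2^{-j},(i+1)2^{-j})$. A **profile** is a sequence with $v_0=1$ and $v_j/2\le v_{j+1}\le v_j$. A stream **obeys** $v$ if each window of level $j$ contains at most $\lceil v_jn\rceil$ distinct keys.

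The profile $v\equiv1$ allows all streams with at most $n$ keys. Heaps' law of vocabulary growth corresponds to $v_j=2^{-\beta j}$. A sequence with at most $n$ keys and length at most $Dn$, timed at spacing $1/(Dn)$, obeys $v_j=\min\{1,D2^{-j}\}$.

**Definition 2.3** (Streaming tester). A **$k$-pass tester** keeps a state of $B$ bits while reading the stream $k$ times. Each update is an arbitrary function of the state, the pass number and the current pair. Scores in $[0,1]$ are computed from the query and the final state $W$. A random oracle is available for free. On every stream obeying $v$, each key must have expected error at most $\varepsilon_K$, and each non-key at most $\varepsilon_N$.

Let $R_{k,v}$ be the infimum of all $R$ such that, for every $\eta>0$ and all large $n$, errors $(\varepsilon_K+\eta,\varepsilon_N+\eta)$ are achievable with $B\le Rn$.

We will repeatedly use the following static bound.

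**Fact 2.4.** *Give the elements of $U$ i.i.d. types, let $W$ have $B$ bits, and let $X$ be uniform on $U$. Condition on the type of $X$ lying in a set of probability $n'/u$. The resulting law of $(X,W)$ has divergence at most $B/n'$ from its unconditional law.*

*Proof.* By independence, $I(\text{type of }X;\,X,W)\le B/u$. This mutual information is at least $n'/u$ times the divergence. $\square$

### 2.2 Overview of the proofs

**Step 1: linear response.** A key with $2^j$ occurrences is the union of two patterns with $2^{j-1}$ occurrences each. To treat it differently from the sum of its halves, the tester must correlate with a product of two bits that are revealed at different times. A communication bound limits this correlation.

**Step 2: frequent keys have small advantage.** There are too many of them to memorize, by Fact 2.4. Dividing their advantage by their multiplicity then bounds the advantage on rare keys.

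**Step 3: a matching construction.** Each element is recorded only if it occurs in one randomly assigned window. Bloom bits absorb repeats inside a window, and a noisy majority vote compresses the bits of all windows.

## 3 A Rate-Distortion Theory for Streaming Membership Testers

With $s$ as in (1) and $z=d\mu_1/d\mu_0-1$, put

$$\Psi(\mu_1\|\mu_0)=\mathrm{KL}(\mu_1\|\mu_0)+\int|z|\,s(|z|)\,d\mu_0 .$$

**Theorem 3.1.** *Let $\Psi^*\in(0,\infty)$ be the infimum of $\Psi$ over feasible pairs, and let $\Lambda=\log(2+1/\Psi^*)$. There are absolute constants $c,C>0$ such that*

$$c\,\Psi^*/\Lambda^3\le R_{k,v}\le C\,\Lambda\,\Psi^* .$$

*If $v\equiv1$, then $\Psi=\mathrm{KL}+2\,\mathrm{TV}/\sqrt k$ and $c\Psi^*\le R_{k,v}\le C\Psi^*$.*

We record two elementary estimates. First, $s$ is nondecreasing and $s(8\theta)\le2s(\theta)$. Indeed, the range of $j$ in (1) shrinks by at most two, and $2^{j/2}v_j$ falls by at most a factor $\sqrt2$ per step. Second, $(1+z)\ln(1+z)-z\ge\frac12|z|\ln(1+|z|)$ for $z\ge-1$, so

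$$\int|z|\log(1+|z|)\,d\mu_0\le2\,\mathrm{KL}(\mu_1\|\mu_0).\tag{2}$$

### 3.1 A correlation inequality

For $t\in(-1,1)^m$, let $P_t(a,b)=\prod_i(1+t_ia_ib_i)/4$ on $\{\pm1\}^m\times\{\pm1\}^m$. Both marginals of $P_t$ are uniform. In the next lemma and its proof, divergences are in nats.

**Lemma 3.2.** *Let $A\subseteq\{\pm1\}^m$ be nonempty with mean $\hat a$, and let $\nu$ be a law on $\{\pm1\}^m$ with mean $\hat b$. Put $h=\ln(1/P_0(A))+\mathrm{KL}(\nu\|\mathrm{Unif})$. If $\|t\|_\infty\le\rho\le1/8$, then*

$$\mathbb E_{b\sim\nu}\ln\frac{P_t(a\in A\mid b)}{P_0(A)}\ \ge\ \sum_it_i\hat a_i\hat b_i-4\rho^2h .$$

*Proof.* Let $\alpha_i$ be the mean of $a_i$ given $a_{<i}$ under $\mathrm{Unif}(A)$. Let $\beta_i$ be the mean of $b_i$ given $b_{<i}$ under $\nu$. The chain rule and Pinsker's inequality give

$$\sum_i\mathbb E(\alpha_i^2+\beta_i^2)\le2h.\tag{3}$$

*One coordinate.* Let $q_0$ be the law of independent signs $a,b$ with means $\alpha,\beta$. Put $\xi=(a-\alpha)(b-\beta)$, so $|\xi|\le4$. For $|\tau|\le1/8$, the law $q_\tau=(1+\tau\xi)q_0$ has the same marginals as $q_0$. Let $G(\tau)=\mathrm{KL}(q_\tau\|P_\tau)$.

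Since $\ln q_0$ is a function of $a$ plus a function of $b$, it is orthogonal to $\xi$ under $q_0$. Hence $G'(0)=-\alpha\beta$. Both laws are linear in $\tau$, so

$$G''(\tau)=\mathbb E_{q_\tau}\Big(\frac{\xi}{1+\tau\xi}-\frac{ab}{1+\tau ab}\Big)^2=\mathbb E_{q_0}\frac{(\xi-ab)^2}{(1+\tau\xi)(1+\tau ab)^2}.$$

The denominator is at least $1/3$, and $\mathbb E_{q_0}(\xi-ab)^2=\alpha^2+\beta^2-\alpha^2\beta^2$. Therefore

$$G(\tau)\le G(0)-\tau\alpha\beta+\tfrac32\tau^2(\alpha^2+\beta^2).$$

*All coordinates.* Define $Q$ by drawing $(a_i,b_i)$ in order from $q_{t_i}$ with means $\alpha_i,\beta_i$. Its marginals are $\mathrm{Unif}(A)$ and $\nu$. The chain rule and (3) yield

$$\mathrm{KL}(Q\|P_t)\le h-\sum_it_i\,\mathbb E_Q[\alpha_i\beta_i]+3\rho^2h.\tag{4}$$

Take any functions $F(a)$ and $F'(b)$. Their Doob martingales under the marginals remain martingales in the joint filtration of $Q$. Their $i$-th increments are predictable multiples of $a_i-\alpha_i$ and $b_i-\beta_i$. The conditional covariance of these two variables is $t_i(1-\alpha_i^2)(1-\beta_i^2)$. In absolute value this is at most $\rho$ times the product of their conditional standard deviations.

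Summing over $i$ and applying Cauchy–Schwarz gives $|\mathrm{Cov}_Q(F,F')|\le\rho\sqrt{\mathrm{Var}F\,\mathrm{Var}F'}$. In particular,

$$|\mathbb E_Q[\alpha_i\beta_i]-\hat a_i\hat b_i|\le\tfrac\rho2\,\mathbb E(\alpha_i^2+\beta_i^2).$$

By (3) and (4), $\mathrm{KL}(Q\|P_t)\le h-\sum_it_i\hat a_i\hat b_i+4\rho^2h$. On the other hand, $a\in A$ under $Q$, so

$$\mathrm{KL}(Q\|P_t)\ge\mathrm{KL}(\nu\|\mathrm{Unif})-\mathbb E_\nu\ln P_t(a\in A\mid b).$$

Comparing the two bounds proves the lemma. $\square$

**Lemma 3.3.** *Let $a,b$ be independent and uniform on $\{\pm1\}^m$. Let $W$ have $B$ bits and determine a vector $f_W\in[-1,1]^m$. Put $\mathcal G=\big|\mathbb E\sum_if_W(i)a_ib_i\big|$.*

1. *If $W$ is determined by the transcript of a deterministic protocol of $\Gamma\ge B$ bits between the holders of $a$ and $b$, then $\mathcal G\le6\sqrt{B\Gamma}$.*
2. *Suppose $M$ is generated randomly from $b$, then $M'$ is a function of $(M,a)$, and then $W$ is generated randomly from $(M,M',b)$. If $M$ and $M'$ have $B$ bits each, then for $0<\rho\le1/8$,*
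$$\mathcal G\le I(M';W\mid M,b)/\rho+12\rho B.$$

*Proof.* By negating $f$, we may drop the absolute value.

(1) The transcripts partition the inputs into rectangles $E=A\times A'$. Apply Lemma 3.2 with $\nu=\mathrm{Unif}(A')$ and $t=\rho f_W$, and average over $E$. Since $\mathbb Eh\le\Gamma\ln2$, two uses of Jensen's inequality give

$$\rho\mathcal G-4\rho^2\Gamma\ln2\le\mathbb E\ln\frac{P_{\rho f_W}(E)}{P_0(E)}\le\ln\sum_EP_{\rho f_{W(E)}}(E)\le B\ln2 .$$

The last step holds because the rectangles with a given output are disjoint. Take $\rho=\frac18\sqrt{B/\Gamma}$.

(2) Given $(M,M',W)$, the inputs are independent, and $a$ is uniform on the set $A$ of inputs that turn $M$ into $M'$. Apply Lemma 3.2 with $\nu$ the conditional law of $b$. Here $\mathbb Eh\le3B\ln2$. The average of the left side is

$$\mathbb E\ln\frac{P_{\rho f_W}(M'\mid M,b)}{\Pr(M'\mid M,b)}.$$

Replacing the numerator by the true conditional probability $\Pr(M'\mid M,b,W)$ can only increase this quantity. Doing so gives $I(M';W\mid M,b)\ln2$. $\square$

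### 3.2 From correlation to linear response

Fix $J$ and numbers $n_0\ge\dots\ge n_J>0$ with sum at most $u/2$. The **cyclic mixture** is the following random stream. Each element independently receives *level* $j$ with probability $n_j/u$, and is otherwise *absent*. An element of level $j$ receives a uniform phase modulo $2^{J-j}$. It occurs once in every window of level $J$ whose index has that phase. Within a window, elements are sorted and evenly spaced.

Thus source $j$ has about $n_j$ facts and is cycled through $2^j$ times. For functions $f_W:U\to[-1,1]$ and uniform $X$, let

$$A_j=\mathbb E[f_W(X)\mid X\text{ has level }j]-\mathbb E[f_W(X)\mid X\text{ is absent}].$$

**Lemma 3.4.** *Every $k$-pass tester with $B$ bits satisfies $|A_j-2A_{j-1}|\le12B\sqrt{k2^j}/n_j$ for $1\le j\le J$. Consequently, for every $i\le J$,*

$$A_0\le2^{-i}A_i+12B\sqrt k\sum_{j=1}^i\frac{2^{-j/2}}{n_j}.\tag{5}$$

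*Proof.* Fix the oracle. Give the windows of level $j$ alternately to Alice and Bob. The occurrences of a level-$j$ pattern in Alice's windows form a level-$(j-1)$ pattern, and so do those in Bob's.

We generate the stream in two stages. Each element first joins a *pool* with probability $2n_j/u$. A pool element $x$ gets a uniform level-$j$ pattern and fair signs $a_x,b_x$. It keeps Alice's half of the pattern if $a_x=1$, and Bob's half if $b_x=1$.

This accounts for probability $n_j/(2u)$ of level $j$, $n_j/u$ of level $j-1$, and $n_j/(2u)$ of absence, with uniform phases. These are at most the required probabilities. The elements outside the pool can therefore be drawn so that the overall law is correct.

Condition on everything except the signs. The players simulate the tester by announcing its state after each window of level $j$, using $k2^jB$ bits in total. Lemma 3.3(1) applies, and averaging gives

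$$\frac{n_j}2|A_j-2A_{j-1}|=\Big|\mathbb E\sum_{x\in\text{pool}}f_W(x)a_xb_x\Big|\le6B\sqrt{k2^j}.$$

Divide by $2^j$ and telescope to get (5). $\square$

### 3.3 A windowed majority filter

**Lemma 3.5.** *Let $T=2^j$ and $1\le\ell\le k$. Suppose the oracle lets each element participate independently with probability $\pi$, and each window of level $j$ holds at most $w$ distinct keys. There is a $k$-pass structure of*

$$O\big((1+j)\,\pi w/(T\ell)\big)+O_{T,\ell}(1)$$

*bits that accepts a participating non-key with probability $1/2$. It accepts a participating key that occurs in $g$ of these windows with probability at least $\frac12+g/(12\,T^{3/2}\sqrt\ell)$.*

*For a random stream, it suffices that the expected number of other keys in each window, given the queried key's occurrences, is at most $w$.*

*Proof.* Let $m=\lceil2\pi w/(T\ell)\rceil$. Give each participant a uniform address consisting of a cell in $[m]$, a sign, a window in $[T]$ and a slot in $[\ell]$.

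**Initialization.** An address is *set* if some participant with that address occurs during the address's window. Let $Y_c$ be the sum of the signs of the set addresses in cell $c$. Store only the sign of $Y_c+\zeta_c$. Here the oracle supplies $\zeta_c$, uniform on $[-L,L]$ with $L=3\sqrt{T\ell}$.

Divide the cells into $\ell$ groups and treat one group per pass. An active cell needs $2\ell$ bits for the current window and a counter of $O(\log(2T\ell))$ bits for earlier windows. This gives the stated space.

**Query.** Accept if the element's sign equals the stored sign of its cell.

**Analysis.** Let $Y'$ be the sum in the queried element's cell with that element removed. With $Y'$ in place of $Y_c$, the acceptance probability is $1/2$ by symmetry.

The sum $Y'$ has one term in $\{-1,0,1\}$ for each window and slot. Sign symmetry makes these terms centered and uncorrelated. So $\mathbb EY'^2\le T\ell$, and $|Y'|\le L-1$ with probability at least $3/4$. Other keys set the queried address with probability at most $\p w/(2mT\ell)\le1/4$.

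A key occurs in its own window with probability $g/T$. On the intersection of these three favorable events, restoring the key raises its acceptance probability by $1/(2L)$. The intersection has probability at least $g/(2T)$. Restoring the key never lowers its acceptance probability. $\square$

### 3.4 Combining the results

*Proof of Theorem 3.1, lower bound.* Let $R>0$ be achievable. Use the cyclic mixture with

$$J=\lceil\log(2+1/R)\rceil,\qquad n_j=\nu_jn,\qquad\nu_j=\frac{v_j}{2(J+1)}.$$

A window of level $i\le J$ has $\sum_jn_j\min\{1,2^{j-i}\}\le v_in/2$ distinct keys in expectation. By Chernoff's bound, the stream obeys $v$ with probability $1-o(1)$, even given the type of one element. Levels beyond $J$ are covered by the even spacing.

Along a subsequence, with the error slack tending to zero, the score laws on each level and on absent elements converge weakly. Call the limits on level $0$ and on absent elements $\mu_1$ and $\mu_0$. This pair is feasible by lower semi-continuity. The unconditional score law also tends to $\mu_0$.

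By Fact 2.4 and lower semi-continuity of KL, the limit law on level $i$ has divergence at most $R/\nu_i$ from $\mu_0$. In particular,

$$\mathrm{KL}(\mu_1\|\mu_0)\le2(J+1)R.$$

Inequality (5) passes to the limit for continuous functions $f:[0,1]\to[-1,1]$ of the score. By approximation, it then holds for Borel $f$. For $0<t\le1/2$, the Donsker–Varadhan formula and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

$$A_i\le\frac R{t\nu_i}+t\int f^2d\mu_0.\tag{6}$$

Fix $\theta\in[2^{-J},k^{-1/2}]$ and take $f=\mathrm{sgn}(z)\mathbb 1\{\theta/2<|z|\le\theta\}$. Then $A_0=\int|zf|\,d\mu_0$ and $\int f^2d\mu_0\le2A_0/\theta$. Let $i$ be the largest integer with $8^ik\theta^2\le1$, so that $i\le J$. Put $t=2^i\theta/4$.

Substitute (6) into (5). The term containing $f^2$ is at most $A_0/2$. Since $1/\theta<\sqrt{8^{i+1}k}$, we obtain

$$\frac{A_0}2\le12R\sqrt k\sum_{j=0}^i\frac{2^{-j/2}}{\nu_j}\le\frac{24(J+1)^2R}{s(\theta)}.$$

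Each such band therefore contributes $O(J^2R)$ to $\int|z|s(|z|)\,d\mu_0$. At most $J+1$ bands cover the range $2^{-J}<|z|\le k^{-1/2}$. Smaller values of $|z|$ contribute at most $2^{-J}\le R$. Larger values satisfy $|z|s(|z|)\le\min\{|z|,z^2\}$, and contribute $O(\mathrm{KL})$ by (2). Hence $\Psi^*=O(R\log^3(2+1/R))$, which is the claim.

If $v\equiv1$, we can instead take $\nu_j=2^{-j/4}/13$, whose sum is below $1/2$. Then $\mathrm{KL}\le13R$. With $f=\mathrm{sgn}(z)$ and $i=J$, inequality (5) gives $2\,\mathrm{TV}\le2^{1-J}+O(R\sqrt k)$. Thus $\Psi^*=O(R)$. $\square$

*Proof of Theorem 3.1, upper bound.* Fix a feasible pair with $\Psi\le2\Psi^*$.

**Step 1: reduction to binary tasks.** The oracle assigns each element an independent *task*. According to $\mu_0$ restricted to $\{z=0\}$, the task is to output a fixed score. Otherwise it is a pair of scores $(y_+,y_-)$ with $z(y_+)=z_+>0$ and $z(y_-)=-z_-<0$. The pair is drawn with density $(z_++z_-)/\mathrm{TV}$ relative to $\mu_0\otimes\mu_0$. Put

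$$q=\frac{z_-}{z_++z_-},\qquad\Delta=qz_+,\qquad\theta=\max\{z_+,z_-\}.$$

The positive and negative parts of $z$ each integrate to $\mathrm{TV}$. It follows that outputting $y_+$ with probability $q$ on non-keys and $q+\Delta$ on keys, and $y_-$ otherwise, reproduces $(\mu_1,\mu_0)$. It also follows that

$$\mathbb E[\Delta\,g(\theta)]\le\int|z|\,g(|z|)\,d\mu_0\qquad\text{for all }g\ge0.\tag{7}$$

Two kinds of task need no memory. If $d^K(y_+)>d^K(y_-)$, output $y_+$ with probability $q$. Otherwise, if $d^N(y_+)<d^N(y_-)$, always output $y_+$. Neither rule increases either error.

For every other task, it suffices to output $y_+$ with probability *at most* $q$ on non-keys and *at least* $q+\Delta$ on keys. When $z_+$ exceeds a large cutoff we output $x_0$ instead, which adds arbitrarily little error.

**Step 2: sharing filters.** Consider a filter that accepts participating non-keys with probability at most $\epsilon$, and participating keys with probability at least $\epsilon+\delta$. Let an element participate with probability $\pi=\Delta/\delta$. Provided

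$$\pi\epsilon\le q\quad\text{and}\quad\pi(1-\epsilon)\le1-q,\tag{8}$$

we can make non-participants output $y_+$ with total probability $q-\pi\epsilon$, and the task is solved. The space of each filter below is linear in its participation probability. We call the space per key, per unit of $\Delta$, its *price*.

- If $\theta>1/6$ or $\theta<\Psi$, use a Bloom filter with $\epsilon=2^{-\lceil\log(2+z_+)\rceil}$ and $\delta=1-\epsilon$. Condition (8) follows from $\Delta=qz_+=(1-q)z_-$. The price is $O(\log(2+\theta))$.
- Otherwise, if $k(6\theta)^2>1$, use Lemma 3.5 with $j=0$ and $\ell=\lfloor(6\theta)^{-2}\rfloor$. The price is $O(\theta)$.
- Otherwise, use Lemma 3.5 with $\ell=k$ and the $j$ attaining $s(6\theta)$. The price is $O((1+j)s(\theta))$, and $j=O(\Lambda)$.

In the last two cases, $\epsilon=1/2$ and $\delta\ge\theta/2$. Condition (8) then follows from $\Delta/\theta=\min\{q,1-q\}$.

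**Step 3: total space.** The number of filters does not depend on $n$. Each Bloom filter is sized for twice its largest expected load. It overflows with probability $o(1)$, which adds $o(1)$ error because $z_+$ is cut off.

Tasks with $\theta<\Psi$ and $\theta\le1/6$ cost $O(\Psi)$ in total, since $\Delta\le\theta$. The others cost $O(\Lambda\Psi)$ by (7) and (2). If $v\equiv1$, then $j=0$ always, and the factor $\Lambda$ disappears. $\square$

## 4 Memorization in LLMs under Zipf's Law

The cyclic mixture repeats facts at regular intervals. We now show that, in one pass, the same exponents hold for a shuffled corpus.

**Definition 4.1** (Zipfian corpus). Fix $\beta\in(0,1)$. Each element independently is a fact with probability $n/u$. A fact $x$ has a rate $\lambda_x\ge1$ with $\Pr(\lambda_x>\lambda)=\lambda^{-\beta}$. Other elements have rate $0$. Each element occurs according to an independent Poisson process of its rate on $[0,1)$.

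Given the rates and the length, the corpus is i.i.d. The fact of rank $i$ has rate about $(n/i)^{1/\beta}$. Let $\Delta_{\rm mono}$ and $\Delta_{\rm avg}$ be the advantages of a uniform element conditioned to occur exactly once and at least once, respectively.

**Theorem 4.2.** *Let $0<R\le1/2$. As $n\to\infty$, the best advantages of a one-pass tester with $Rn$ bits are*

$$\Delta_{\rm mono}=\tilde\Theta\big(R^{\min\{1,\,3/(2+2\beta)\}}\big),\qquad\Delta_{\rm avg}=\tilde\Theta\big(R^{(1+2\beta)/(2+2\beta)}\big).$$

*Constants depend only on $\beta$, and the two sides differ by a factor $O(\log(1/R))$.*

Fix the oracle, and let $f_W(x)\in\{0,1\}$ be the answer to query $x$. Let $H(Y)$ be the acceptance probability of a uniform element whose set of occurrence times is replaced by $Y$. Let $F(\lambda)=\mathbb EH(Y)$ for $Y$ Poisson of rate $\lambda$.

Write $T=2^j$ and $n_j=n2^{-\beta j}$. Consider an element with rate $\lambda$ outside the $t$-th window of level $j$. Let $e_t(\lambda)$ be the mean increase in $H$ when that window changes from empty to holding one occurrence at a uniform time. Put $e^T(\lambda)=T^{-1}\sum_te_t(\lambda)$. Note that $e^1(\lambda)=\Delta_{\rm mono}$.

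Call a random rate **$j$-regular** if it lies in $[T,8T]$ and has density at most $1/T$. There is $\kappa=\kappa(\beta)>0$ such that $\kappa n_j/u$ times any such density is at most $e^{-8}$ times the density of $\lambda_x$.

### 4.1 Repeats within a window and across windows

**Lemma 4.3.** *For $m\in[1,8]$, suppose $|\phi_m(i+1)-\phi_m(i)|\le K$ for all $i\ge0$, and $\mathbb E\phi_m(N)=\mathbb E\phi_m(N+1)=0$ for $N\sim\mathrm{Poi}(m)$. Let $\lambda$ be $j$-regular, and let $Y$ be Poisson of rate $\lambda$ with window counts $N_t$. Then*

$$\Big|\sum_t\mathbb E[H(Y)\phi_{\lambda/T}(N_t)]\Big|=O(KB\sqrt T/n_j).$$

*Proof.* Choose weights $\omega(\lambda_x)\in[0,1]$ that turn the density of $\lambda_x$ into $\kappa n_j/u$ times the density of $\lambda$. The sum in the statement equals $\mathbb EG/(\kappa n_j)$, where

$$G=\sum_xf_W(x)\,\omega(\lambda_x)\sum_t\phi_{\lambda_x/T}(N_{x,t}).$$

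Condition on all rates, and let $\xi_x$ be the compensated Poisson process of $x$. The Doob martingale in each window gives

$$\sum_t\phi(N_{x,t})=\int_0^1\psi_x(\tau)\,d\xi_x(\tau).$$

Here, for $\tau$ in window $t$, $\psi_x(\tau)$ is the expectation of $\phi(N_{x,t}+1)-\phi(N_{x,t})$ given the occurrences of $x$ before $\tau$. Thus $|\psi_x|\le K$ and $\mathbb E\psi_x(\tau)=0$.

Let $\hat\psi_x(\tau)$ be the expectation of $\psi_x(\tau)$ given the state just before $\tau$. Independence of the elements and Pinsker's inequality give

$$\sum_x\mathbb E\hat\psi_x(\tau)^2\le2K^2B.$$

By Mecke's formula,

$$\mathbb E\Big[f_W(x)\int\psi_x\,d\xi_x\Big]=\lambda_x\int\mathbb E[\psi_x(\tau)D_{x,\tau}]\,d\tau,$$

where $D_{x,\tau}$ is the change in $f_W(x)$ caused by adding an occurrence of $x$ at time $\tau$. This change depends on the past only through the state. We may therefore replace $\psi_x$ by $\hat\psi_x$ in $\mathbb EG$.

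For a fixed state $w$, put $g_x=\pm f_w(x)\omega(\lambda_x)\hat\psi_x$ and

$$Z_w=\rho\sum_x\int g_x\,d\xi_x-\rho^2\sum_x\lambda_x\int g_x^2\,d\tau .$$

If $\rho K\le1$, the Poisson exponential supermartingale gives $\mathbb Ee^{Z_w}\le1$. Summing over the $2^B$ states and applying Jensen's inequality gives $\mathbb EZ_W\le B$. Hence $\rho|\mathbb EG|\le B+16\rho^2TK^2B$. Take $\rho=1/(K\sqrt T)$. $\square$

**Lemma 4.4.** *If $\lambda$ and $2\lambda$ are both $j$-regular, then*

$$|\mathbb E[e^T(2\lambda)-e^T(\lambda)]|=O\big(B/(n_j\sqrt T)\big).$$

*Proof.* Fix a window $t$. Generate the rates and the contents of this window in two stages, as in Lemma 3.4.

Each element joins a pool with probability $\kappa n_j/u$. A pool element receives a copy of $\lambda$, a uniform time in the window, and fair signs $a_x,b_x$. Its rate is $2\lambda$ if $b_x=1$ and $\lambda$ otherwise. It occurs in this window only at the chosen time, and only if $a_x=1$.

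At these rates, a window holds zero occurrences with probability at least $e^{-8}$, and the same is true of one occurrence. The choice of $\kappa$ therefore lets us draw the other elements so that the overall law is correct. Let $Z$ record everything generated so far except the signs. Then generate the other windows from the vector $\boldsymbol\lambda$ of rates.

Let $M_t$ be the state after window $t$. Given $Z$, the vector $b$ is equivalent to $\boldsymbol\lambda$, and $(M_{t-1},M_t,W)$ has the form required by Lemma 3.3(2). Therefore

$$\frac{\kappa n_j}4\big|\mathbb E[e_t(2\lambda)-e_t(\lambda)]\big|\le\frac{I(M_t;W\mid M_{t-1},\boldsymbol\lambda,Z)}\rho+12\rho B.$$

Given $(M_t,\boldsymbol\lambda)$, the output $W$ is independent of $(M_{t-1},Z)$. The information term is thus at most

$$I(M_t,Z;W\mid M_{t-1},\boldsymbol\lambda)=I(M_t;W\mid\boldsymbol\lambda)-I(M_{t-1};W\mid\boldsymbol\lambda).$$

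These differences sum to at most $B$. Sum over $t$ and take $\rho=1/(8\sqrt T)$. $\square$

### 4.2 Proof of Theorem 4.2

**Step 1: the slope of $F$ changes slowly.** Let $V$ have the law of $\lambda_x$ conditioned on $[1,2)$. Let $V'$ have density $y\mapsto\Pr(V\le y\le2V)/\mathbb EV$, which is supported on $[1,4]$ and bounded by $1$. Put $F_j=\mathbb EF(2^jV)$ and $S_j=\mathbb EF'(2^jV')$. Then

$$F_{j+1}-F_j=2^j\,(\mathbb EV)\,S_j.\tag{9}$$

The function

$$\phi_m(N)=\frac{N-m}m-e^m\Big(\frac{\mathbb 1\{N=1\}}m-\mathbb 1\{N=0\}\Big)$$

meets the conditions of Lemma 4.3 with $K=O(1)$. It satisfies

$$T^{-1}\sum_t\mathbb E[H(Y)\phi_{\lambda/T}(N_t)]=F'(\lambda)-e^T(\lambda).$$

Apply Lemma 4.3 at $\lambda=2^jV'$ and at $2\lambda$, and connect the two by Lemma 4.4. This gives

$$|S_{j+1}-S_j|=O\big(R\,2^{j(\beta-1/2)}\big),\qquad|S_0-\Delta_{\rm mono}|=O(R).$$

**Step 2: the slope is small at high rates.** We omit terms that vanish as $n\to\infty$. Fact 2.4 and Pinsker's inequality give

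$$|F_j-F(0)|=O\big(\sqrt{R\,2^{\beta j}}\big).\tag{10}$$

Take $J=\lceil\log(1/R)/(1+\beta)\rceil$. Then (9) and (10) show that $|S_J|=O(R\,2^{J(\beta-1/2)})$. Consequently,

$$|S_i|=O\Big(R\sum_{j=i}^J2^{j(\beta-1/2)}\Big)\qquad(i\le J).\tag{11}$$

So $\Delta_{\rm mono}$ is $O(R)$ for $\beta<1/2$, is $O(R\log(1/R))$ for $\beta=1/2$, and is $O(R^{3/(2+2\beta)})$ for $\beta>1/2$.

**Step 3: averaging over keys.** Apply Lemma 4.3 with $T=1$, $\lambda=V$ and

$$\phi_m(N)=1-e^m\big((1-m)\mathbb 1\{N=0\}+\mathbb 1\{N=1\}\big).$$

It gives $F_0-F(0)=(\mathbb EV)\Delta_{\rm mono}+O(R)$. Now use (9) and (11) for $j\le J$, and (10) for $j>J$:

$$\Delta_{\rm avg}=O\Big(\sum_j2^{-\beta j}|F_j-F(0)|\Big)=O\big(R\,2^{J/2}+\sqrt R\,2^{-\beta J/2}\big)=O\big(R^{(1+2\beta)/(2+2\beta)}\big).$$

**Step 4: achievability.** A window of length $1/T$ holds $\Theta(nT^{-\beta})$ distinct keys in expectation. Lemma 3.5 with $\pi=\ell=1$ therefore fits in $Rn$ bits for some

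$$T=\Theta\big((\log(1/R)/R)^{1/(1+\beta)}\big).$$

Its advantage on monofacts is $\Omega(T^{-3/2})$. An average key occurs in $\Theta(T^{1-\beta})$ windows, so its average advantage is $\Omega(T^{-\beta-1/2})$. Finally, the choice $T=\ell=1$ and $\pi=\Theta(R)$ gives advantage $\Omega(R)$ on monofacts. These match the bounds above. $\square$

## 5 Two-Sided Filters

We now specialize Theorem 3.1 to $d^K(\hat x)=1-\hat x$ and $d^N(\hat x)=\hat x$.

**Corollary 5.1.** *Let $\varepsilon_K=\varepsilon_N=(1-\Delta)/2$ with $0<\Delta\le1/2$. The optimal space per key with $k$ passes is:*

1. *$\Theta(\Delta^2+\Delta/\sqrt k)$ on unrestricted streams;*
2. *$\tilde\Theta\big(\Delta^2(1+(k\Delta^2)^{-\gamma})\big)$ for $v_j=2^{-\beta j}$, where $\gamma=\min\{1/2,(2-\beta)/3\}$;*
3. *$\tilde\Theta\big(\Delta^2+\min\{\Delta/\sqrt k,\ D\Delta^{4/3}/k^{1/3}\}\big)$ on streams of length at most $Dn$, for $D\ge1$.*

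*Proof.* Every feasible pair has $\mathrm{TV}\ge\Delta$. Hence $\mathrm{KL}=\Omega(\Delta^2)$ and $\int_{|z|\ge\Delta}|z|\,d\mu_0\ge\Delta$. Conversely, the Bernoulli pair with these error rates has $|z|\le4\Delta$. So $\Psi^*=\Theta(\Delta^2+\Delta s(\Delta))$, and evaluating (1) gives the three formulas.

For item 3 we use $v_j=\min\{1,D2^{-j}\}$. The hard stream then has expected length $\sum_j2^jn_j\le Dn/2$, so it meets the length bound with probability $1-o(1)$. $\square$

Call a tester **mergeable** (cf. [1]) if any two states can be combined into a state for the union of their key sets, which may overlap. The error guarantees must hold after any sequence of merges that starts from singletons and involves at most $n$ distinct keys.

**Corollary 5.2.** *For all error metrics with $0<\Psi^*<\infty$, the optimal space per key of a mergeable tester is $\Theta(\inf\,(\mathrm{KL}+\mathrm{TV}))$, where the infimum is over feasible pairs. The same holds for one-pass testers on unrestricted streams. Both optima are attained by ordinary Bloom filters on random parts of the universe.*

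*Proof.* Merging singletons one at a time gives a one-pass tester, so the lower bound is Theorem 3.1 with $k=1$ and $v\equiv1$. For the upper bound, use a Bloom filter for every task in Section 3.4. By (7) and (2), the cost is $O(\mathrm{KL}+\mathrm{TV})$. Bloom filters merge by bitwise OR. $\square$

The log-loss optimum of [13] already has $\mathrm{TV}\le\mathrm{KL}$, so repetition costs it only a constant factor. The polynomial gaps arise for losses whose static optimum remembers every key faintly. We leave open the exact logarithmic factors and the multi-pass version of Theorem 4.2.
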